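\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{On the loss of conditioning caused by a correct equality constraint in the multidimensional total least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the solutions of a multidimensional total least squares problem already satisfy a linear equality constraint, and that this constraint is then imposed and kept free of error. We show that the normwise condition number of the minimum Frobenius norm solution $X$ can increase by an arbitrarily large factor, and we bound this factor independently of all dimensions. It never exceeds $(1-\tau^4)^{-1/2}$, where $\tau$ is the ratio of the largest discarded singular value to the smallest retained one, and this is optimal. Let $\rho=(1+\|X\|_2^2)^{1/2}$. For the unique solution of a generic problem the factor is at most $\frac12\sqrt{\rho+3}$, and its supremum is exactly $(1+\rho)/(2\sqrt\rho)$ if there is one right-hand side or if $\rho\ge10$. When a multiple singular value forces a minimum norm solution and there are several right-hand sides, the supremum lies between $\rho/2$ and $\frac12\sqrt{\rho^2+3}$. For general truncated solutions no bound in terms of $\rho$ exists.

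\medskip
\noindent{\bf Keywords} multidimensional total least squares; linear equality constraint; condition number; Kantorovich inequality.

\noindent{\bf AMS subject classifications} 65F35, 65F20, 15A45
\end{abstract}

\section{Introduction}

Given noisy data $A\in\R^{q\times n}$ and $B\in\R^{q\times d}$, the multidimensional total least squares problem with linear equality constraint (TLSE) is
\begin{equation}
\min_{E,F}\|[E\quad F]\|_F\quad\mbox{subject to}\quad (A+E)X=B+F,\quad CX=D,\label{1.1}
\end{equation}
where $C\in\R^{p\times n}$ has full row rank and $D\in\R^{p\times d}$. The case $p=0$ is the total least squares (TLS) problem analyzed by Golub and Van Loan \cite{gv}. Constraints were introduced for $d=1$ by Dowling, Degroat and Linebarger \cite{ddl}, and Liu et al.\ \cite{ljys} obtained the constrained solution as a limit of weighted TLS solutions.

For $p=0$ and $d=1$, formulae and bounds for the normwise condition number were given by Baboulin and Gratton \cite{bg} and by Jia and Li \cite{jl}, among others, and truncated solutions were treated by Gratton, Titley-Peloquin and Ilunga \cite{gti}. For $p=0$ and $d>1$, the corresponding theory is due to Zheng, Meng and Wei \cite{zmw,mzw}. For $p>0$, the case $d=1$ was studied in \cite{lcz,lj}. Liu, Jia and Wei \cite{ljw} then derived formulae for arbitrary $p$ and $d$, which include minimum Frobenius norm solutions.

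The formulae in \cite{ljw} cover constrained and unconstrained problems at once, which suggests comparing the two. A constraint often expresses prior knowledge that one is free to use or to ignore. Suppose that the solution already satisfies it, so that imposing it changes neither the solution nor the optimal correction, and suppose that the constraint is never perturbed. {\it Can such a constraint make the solution more sensitive to errors in $[A\ \ B]$, and if so, by how much?}

For ordinary least squares it cannot (see Remark \ref{r1}). For TLS we have not found the question in the literature. The works above estimate the condition number of one problem at a time. Aishima \cite{ai} proves consistency of the constrained estimator, and Kakarala and Wei \cite{kw} measure the cost of a least squares constraint by the growth of the residual, which is zero in our setting.

We show that for TLS a correct constraint can do harm, and we determine how much. Let $X_t$ be the minimum norm solution at truncation level $t\le n$, as defined in Section 2. The level $t=n$ gives the unique solution of a generic problem. Let $\kappa$ and $\kappa_+$ be the normwise condition numbers of $X_t$ with respect to $[A\ \ B]$ before and after the new constraint is imposed. For $t<n$ we require that every solution of the corrected system satisfy this constraint. Let $\tau<1$ be the ratio of the largest discarded singular value to the smallest retained one, and put
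\begin{equation}
\rho=\sqrt{1+\|X_t\|_2^2},\qquad \gamma(\rho)=\frac{1+\rho}{2\sqrt\rho}.\label{1.2}
\end{equation}

Table \ref{tab} lists the results. A level $t<n$ is called {\it forced} if a multiple singular value rules out all higher levels. The upper bounds hold for any number of old and new constraints. The lower bounds need only $p=0$ and one new constraint, and hold whenever $t\ge2$. In the third row the two bounds differ by less than $6.1\%$, and we leave the exact value open.

\begin{table}[htb]
\centering
\caption{Bounds for the supremum of $\kappa_+/\kappa$}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Given & Class of problems & Lower bound & Upper bound\\
\midrule
$\tau$ & all & $(1-\tau^4)^{-1/2}$ & $(1-\tau^4)^{-1/2}$\\
$\rho$ & $t=n$, with $d=1$ or $\rho\ge10$ & $\gamma(\rho)$ & $\gamma(\rho)$\\
$\rho$ & $t=n$, with $d\ge2$ and $\rho<10$ & $\gamma(\rho)$ & $\frac12\sqrt{\rho+3}$\\
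$\rho$ & $t<n$ forced, $d=1$ & $\gamma(\rho)$ & $\gamma(\rho)$\\
$\rho$ & $t<n$ forced, $d\ge2$ & $\rho/2$ & $\frac12\sqrt{\rho^2+3}$\\
$\rho>1$ & $t<n$ arbitrary & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

The loss arises because squaring does not preserve the order of positive definite matrices. With the weighting technique of \cite{ljys,ljw}, we reduce the comparison to a problem about this order. When the discarded singular values coincide, the bound $\gamma(\rho)$ then follows from a known Kantorovich-type inequality \cite{fins,fu} (see also Ando \cite{an}). For $t=n$ and general $d$, a direct use of that inequality gives only $\gamma(\rho^2)\sim\rho/2$, and for $t<n$ it does not apply in general. Lemmas \ref{l42} and \ref{l44} are the matrix inequalities that we prove for these cases.

In what follows, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $M^\dag$ and ${\cal R}(M)$ are the Moore--Penrose inverse and the range of $M$, and $e_i$ is the $i$-th column of an identity matrix. The operator $\vect$ stacks columns, so that $\vect(MYN)=(N^T\otimes M)\vect(Y)$. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite, and $f(M)$ is defined by the spectral decomposition.

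\section{Preliminaries}

We begin by writing the derivative of the TLSE solution in a form suited to comparisons, and then collect the standard matrix inequalities that we use.

\subsection{The TLSE solution and its first order perturbation estimate}

Let $q\ge n+d$, $\widetilde A=[A\ \ B]$ and $\widetilde C=[C\ \ D]$. The singular value decomposition of the restriction of $\widetilde A$ to the null space of $\widetilde C$ gives an orthonormal basis $V\in\R^{(n+d)\times(n+d-p)}$ of that space with
$$
\widetilde AV=U\Sigma,\qquad U^TU=I,\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_{n+d-p}),\qquad \sigma_1\ge\dots\ge\sigma_{n+d-p}\ge0.
$$
Fix a level $p<t\le n$, put $k=t-p$ and $\ell=n+d-t$, and partition
$$
U=[U_1\ \ U_2],\qquad \Sigma=\diag(\Sigma_1,\Sigma_2),\qquad V=[V_1\ \ V_2]=\begin{bmatrix}V_{11}&V_{12}\\V_{21}&V_{22}\end{bmatrix},
$$
where the block columns have widths $k$ and $\ell$, and $V_{22}\in\R^{d\times\ell}$. We always assume that
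\begin{equation}
\sigma_k>\sigma_{k+1},\qquad {\rm rank}(V_{22})=d.\label{2.1}
\end{equation}
As in \cite[Theorem 2.1 and Remark 2.1]{ljw}, which follows Wei \cite{we} for $p=0$, the solutions of the corrected system at level $t$ are the matrices $X$ for which the columns of $[X^T\ \ -I_d]^T$ lie in ${\cal R}(V_2)$. The one of least Frobenius norm is
$$
X_t=-V_{12}V_{22}^\dag.
$$
For $t=n$ it is the unique solution of (\ref{1.1}). A level $t<n$ is forced if $\sigma_{k+1}=\dots=\sigma_{n-p+1}$. We set $\tau=\sigma_{k+1}/\sigma_k$.

Let $K$ be the Fr\'echet derivative of $\vect(\widetilde A)\mapsto\vect(X_t)$ with $\widetilde C$ and $t$ fixed. The absolute normwise condition number with respect to $\widetilde A$ is
$$
\kappa=\lim_{\delta\to0}\ \sup_{0<\|\Delta\widetilde A\|_F\le\delta}\frac{\|\Delta X_t\|_F}{\|\Delta\widetilde A\|_F}=\|K\|_2 .
$$

\begin{remark}
The condition number $\kappa^{\rm abs}$ of \cite{ljw} also allows perturbations of $\widetilde C$, and thus has the form $\|[K_C\ \ K]\|_2$. Multiplying $\widetilde C$ by $\omega>0$ leaves the problem unchanged and replaces $K_C$ by $\omega^{-1}K_C$. Hence $\kappa$ is the infimum of $\kappa^{\rm abs}$ over all scalings of the constraint. The two numbers agree for $p=0$, so the lower bounds in Table \ref{tab} hold for $\kappa^{\rm abs}$ under every scaling.
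\end{remark}

Put $H=\Sigma_1^2$, $h=\sigma_k^2$ and $s_j=\sigma_{k+j}^2$ for $1\le j\le\ell$. For $\lambda\ge h$ and symmetric $S\succeq hI$, define
\begin{equation}
m_j(\lambda)=\frac{\lambda+s_j}{(\lambda-s_j)^2}=\frac1{\lambda-s_j}+\frac{2s_j}{(\lambda-s_j)^2},\qquad G(S)=\diag\big(m_1(S),\dots,m_\ell(S)\big).\label{2.2}
\end{equation}
With $P=[I_n\ \ X_t]V_1$ and $\Phi=I_\ell-V_{22}^\dag V_{22}$, let
$$
{\cal T}(Y)=PYV_{22}^\dag+V_{12}\Phi Y^TP^TX_t,\qquad Y\in\R^{k\times\ell},
$$
and let $T$ be the matrix for which $\vect({\cal T}(Y))=T\vect(Y)$. The next lemma recasts the first order estimates of \cite{zmw} and \cite[Theorem 4.2]{ljw}. We include a direct proof.

\begin{lemma}\label{l21}
Under (\ref{2.1}), $KK^T=TG(H)T^T$. Moreover, $I\preceq P^TP\preceq\rho^2I$, $\|V_{22}^\dag\|_2=\rho$, and
\begin{equation}
\|{\cal T}(Y)\|_F^2=\|PYV_{22}^\dag\|_F^2+\|X_t^TPY\Phi\|_F^2\le\rho^2\|PY\|_F^2.\label{2.3}
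\end{equation}
\end{lemma}

\begin{proof}
Write $X=X_t$. Since $[X^T\ \ -I]^T=-V_2V_{22}^\dag$, we have
$$
I+X^TX=V_{22}^{\dag T}V_{22}^\dag=(V_{22}V_{22}^T)^{-1},\qquad V_{21}=X^TV_{11},\qquad P=(I+XX^T)V_{11}.
$$
The first relation gives $\|V_{22}^\dag\|_2=\rho$. Comparing $P^TP=V_{11}^T(I+XX^T)^2V_{11}$ with $I=V_1^TV_1=V_{11}^T(I+XX^T)V_{11}$ gives the bounds on $P^TP$.

Let $N=V_{12}\Phi=[I\ \ X]V_2$. Then $V_2\Phi=[N^T\ \ 0]^T$, whence $N^TN=\Phi$, $V_{11}^TN=0$ and $X^TN=-V_{22}^{\dag T}\Phi=0$. Thus $P^TN=0$, which proves the equality in (\ref{2.3}). Its two terms are at most $\rho^2\|PY(I-\Phi)\|_F^2$ and $\rho^2\|PY\Phi\|_F^2$, which proves the inequality.

Now replace $\widetilde A$ by $\widetilde A+\Delta$. By (\ref{2.1}) and the perturbation theory of invariant subspaces \cite[Chapter V]{ss}, applied to $V^T(\widetilde A+\Delta)^T(\widetilde A+\Delta)V$, the projector $\Pi=V_2V_2^T$ depends smoothly on $\Delta$. Its first order change is $-(V_1YV_2^T+V_2Y^TV_1^T)$, where
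$$
\Sigma_1^2Y-Y\Sigma_2^2=\Sigma_1U_1^T\Delta V_2+V_1^T\Delta^TU_2\Sigma_2.
$$
The solution is determined by $[I\ \ X]\,\Pi\,[0\ \ I_d]^T=0$. Differentiating this relation gives, to first order,
$$
\Delta X\,V_{22}V_{22}^T=PYV_{22}^T+NY^TV_{21}^T.
$$
Since $V_{21}^T(I+X^TX)=P^TX$, this says that $\Delta X={\cal T}(Y)$. In terms of the columns $u_i,v_i$ of $U,V$,
$$
y_{ij}=\frac{\sigma_i\,u_i^T\Delta v_{k+j}+\sigma_{k+j}\,u_{k+j}^T\Delta v_i}{\sigma_i^2-s_j}.
$$
The $2k\ell$ functionals $u_i^T\Delta v_{k+j}$ and $u_{k+j}^T\Delta v_i$ of $\Delta$ are orthonormal. Hence the matrix of $\vect(\Delta)\mapsto\vect(Y)$ has orthogonal rows of squared lengths $m_j(\sigma_i^2)$, and $KK^T=TG(H)T^T$.
\end{proof}

\subsection{Some matrix inequalities}

Inversion reverses the order of positive definite matrices, and the square root preserves it \cite[Chapter V]{bh}. Because $m_j(\lambda)^{-1/2}=(\lambda+s_j)^{1/2}-2s_j(\lambda+s_j)^{-1/2}$, it follows that
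\begin{equation}
hI\preceq S\preceq S'\quad\Longrightarrow\quad m_j(S)^{-1/2}\preceq m_j(S')^{-1/2}\quad\mbox{and}\quad m_j(S')^{1/2}\preceq m_j(S)^{1/2}.\label{2.4}
\end{equation}
For $R\succeq0$, symmetric $S_1,S_2$ and weights $c_1,c_2>0$, the Cauchy--Schwarz inequality gives
\begin{equation}
(S_1+S_2)R(S_1+S_2)\preceq(c_1+c_2)\big(c_1^{-1}S_1RS_1+c_2^{-1}S_2RS_2\big).\label{2.5}
\end{equation}
The following inequality is due to Fujii, Izumino, Nakamoto and Seo \cite{fins}; see also Furuta \cite{fu}.

\begin{lemma}\label{l22}
If $I\preceq R\preceq\rho I$ and $R\preceq S$, then $R^2\preceq\gamma(\rho)^2S^2$.
\end{lemma}

Indeed, $R^2\preceq(1+\rho)R-\rho I\preceq(1+\rho)S-\rho I\preceq\gamma(\rho)^2S^2$.

\section{Relation of a correct constraint to a weighted problem}

Let $C_+X=D_+$ consist of $p_+<k$ further rows of constraints, and assume that the rows of $\widetilde C$ and $\widetilde C_+=[C_+\ \ D_+]$ together are linearly independent. We call the new constraint {\it correct} if
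\begin{equation}
\widetilde C_+V_2=0,\label{3.1}
\end{equation}
that is, if all solutions of the corrected system at level $t$ satisfy it. For $t=n$ this just means $C_+X_n=D_+$.

We attach the subscript $+$ to the problem in which both $CX=D$ and $C_+X=D_+$ are imposed. We attach the subscript $\epsilon>0$ to the weighted problem, in which only $CX=D$ is imposed and the data matrix, all of whose rows may be perturbed, is
$$
\widetilde A_\epsilon=\begin{bmatrix}\epsilon^{-1}\widetilde C_+\\ \widetilde A\end{bmatrix}.
$$
Both problems are solved at the same level $t$ as before.

\begin{theorem}\label{t31}
Let the new constraint be correct, and put $\Gamma=\widetilde C_+V_1$ and $H_\epsilon=H+\epsilon^{-2}\Gamma^T\Gamma$. Then both new problems satisfy the solvability conditions (\ref{2.1}) at level $t$, both have the minimum norm solution $X_t$, and
$$
K_\epsilon K_\epsilon^T=TG(H_\epsilon)T^T,\qquad K_+K_+^T=\lim_{\epsilon\to0+}K_\epsilon K_\epsilon^T .
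$$
\end{theorem}

\begin{proof}
The matrix $\widetilde C_+V=[\Gamma\ \ 0]$ has rank $p_+$. Let $Z\in\R^{k\times(k-p_+)}$ be an orthonormal basis of the null space of $\Gamma$. Then $V_+=[V_1Z\ \ V_2]$ is an orthonormal basis of the common null space of $\widetilde C$ and $\widetilde C_+$, and
$$
V^T\widetilde A_\epsilon^T\widetilde A_\epsilon V=\diag(H_\epsilon,\Sigma_2^2),\qquad V_+^T\widetilde A^T\widetilde AV_+=\diag(Z^THZ,\Sigma_2^2).
$$
Both leading blocks are $\succeq hI$. Hence the gap persists, and $V_2$, $\Sigma_2$ and $X_t$ are unchanged.

The matrix ${\cal T}(Y)$ depends on $V_1$ and $Y$ only through $V_1Y$. We may therefore diagonalize the leading blocks, apply Lemma \ref{l21}, and transform back. This gives the formula for $K_\epsilon K_\epsilon^T$, and
\begin{equation}
K_+K_+^T=T\diag\big(Zm_1(Z^THZ)Z^T,\dots,Zm_\ell(Z^THZ)Z^T\big)T^T.\label{3.2}
\end{equation}
Complete $Z$ to an orthogonal matrix $[Z\ \ Z_\perp]$. In this basis only the trailing block of $H_\epsilon-s_jI$ depends on $\epsilon$, and its smallest eigenvalue tends to infinity. Block inversion yields
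$$
(H_\epsilon-s_jI)^{-1}\longrightarrow Z(Z^THZ-s_jI)^{-1}Z^T.
$$
By (\ref{2.2}), $m_j(H_\epsilon)\to Zm_j(Z^THZ)Z^T$, which completes the proof.
\end{proof}

Since $\widetilde A$ and $X_t$ are unchanged by the new constraint, $\kappa_+/\kappa$ is also the ratio of the relative condition numbers when $X_t\ne0$.

\section{Comparison of the condition numbers}

Throughout this section (\ref{2.1}) holds and the new constraint is correct. For $S\succeq hI_k$ put
$$
\nu(S)=\|TG(S)^{1/2}\|_2 .
$$
Then $\kappa=\nu(H)$, $\kappa_\epsilon=\nu(H_\epsilon)$ and $\kappa_+=\lim_{\epsilon\to0+}\kappa_\epsilon$. It thus suffices to compare $H$ with an arbitrary symmetric $H'\succeq H$, and each proof below does so. In particular, every bound for $\kappa_+$ also holds for $\kappa_\epsilon$, whatever the weight.

\subsection{A bound in terms of the singular value ratio}

\begin{theorem}\label{t41}
For all $d$ and $t$,
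$$
K_+K_+^T\preceq\frac1{1-\tau^4}\,KK^T,\qquad\mbox{and hence}\qquad\kappa_+\le\frac{\kappa}{\sqrt{1-\tau^4}}.
$$
\end{theorem}

\begin{proof}
Fix $j$ and write $s=s_j$. We compare $1/m_j(\lambda)=\lambda-3s+4s^2/(\lambda+s)$ with the affine function $g(\lambda)=\lambda-3s+4s^2/(h+s)$. For $\lambda\ge h$,
$$
0<\frac1{m_j(\lambda)}\le g(\lambda),\qquad
\frac1{m_j(\lambda)}-\Big(1-\frac{s^2}{h^2}\Big)g(\lambda)=\frac{s^2(\lambda+s-2h)^2}{h^2(\lambda+s)}\ge0 .
$$
Since $s^2/h^2\le\tau^4$, we obtain
$$
m_j(H')^{-1}\succeq(1-\tau^4)g(H')\succeq(1-\tau^4)g(H)\succeq(1-\tau^4)m_j(H)^{-1}.
$$
Inverting gives $G(H')\preceq(1-\tau^4)^{-1}G(H)$, and Theorem \ref{t31} applies.
\end{proof}

\begin{remark}\label{r1}
As a matrix inequality, Theorem \ref{t41} also bounds the loss for every linear function of $X_t$. For $\tau=0$ there is no loss.

There is no loss in the normwise condition number of the least squares problem $\min\|Ax-b\|_2$ with $A$ of full column rank either, whatever its residual $r=b-Ax$. Let $Q$ be an orthonormal basis of the null space of a constraint that $x$ satisfies, and let $R=Q(Q^TA^TAQ)^{-1}Q^T$. To first order the constrained solution changes by $R(A^T\Delta b-A^T\Delta A\,x+\Delta A^Tr)$. As $A^Tr=0$, its squared condition number is $(1+\|x\|_2^2)\|R\|_2+\|r\|_2^2\|R\|_2^2$. Since $\|R\|_2\le\|A^\dag\|_2^2$, this is at most the value for $Q=I$, which is Gratton's formula \cite{gr}.
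\end{remark}

\subsection{Bounds in terms of the solution norm}

The bound of Theorem \ref{t41} deteriorates as the singular value gap closes. The next lemma leads to bounds that do not involve the gap. Unlike Lemma \ref{l22}, it needs no positive lower bound on either matrix.

\begin{lemma}\label{l42}
If $0\preceq R'\preceq R\preceq I$, then for every vector $y$,
$$
\|R'y\|_2^2\le\tfrac14\|Ry\|_2\big(\|y\|_2+3\|Ry\|_2\big).
$$
\end{lemma}

\begin{proof}
Let $\|y\|_2=1$ and $\beta=\|Ry\|_2\le1$. If $\beta=0$, then $y^TR'y=0$ and $R'y=0$. Otherwise put $a=\beta/(1+\beta)$ and $c=1+2a>1$. For $0\le x\le1$,
$$
\frac{4x^2}{c^2}\le\frac x{c-x}\le\frac{cx^2+a^2}{2a(1+a)^2}.
$$
The first inequality follows from $x(c-x)\le c^2/4$, and the second from the identity
$$
(cx^2+a^2)(c-x)-2a(1+a)^2x=c(1-x)(x-a)^2 .
$$
Since $x/(c-x)=c/(c-x)-1$, we also have $R'(cI-R')^{-1}\preceq R(cI-R)^{-1}$. Therefore
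$$
\|R'y\|_2^2\le\frac{c^2(c\beta^2+a^2)}{8a(1+a)^2}
=\frac{\beta(1+3\beta)}4\left(1-\frac{\beta^2(1-\beta)}{2(1+\beta)(1+2\beta)^2}\right)\le\frac{\beta(1+3\beta)}4 ,
$$
as claimed.
\end{proof}

\begin{theorem}\label{t43}
Let $\kappa^u=\rho^2\sqrt{\sigma_k^2+\sigma_{k+1}^2}\,/(\sigma_k^2-\sigma_{k+1}^2)$, which for $p=0$ is the upper bound for $\kappa$ given in \cite{zmw}. For all $d$ the following hold.

{\rm (a)} At every level $t$, $\kappa_+\le\frac12\sqrt{\kappa(\kappa^u+3\kappa)}$.

{\rm (b)} If $t=n$, then $\kappa_+\le\frac12\sqrt{\rho+3}\;\kappa$.

{\rm (c)} If $t<n$ is forced, then $\kappa_+\le\frac12\sqrt{\rho^2+3}\;\kappa$.
\end{theorem}

\begin{proof}
Let $\eta_j=m_j(h)^{1/2}$ and $\Lambda=\diag(\eta_1,\dots,\eta_\ell)$. Then $\eta_1\ge\dots\ge\eta_\ell>0$ and $G(hI)^{1/2}=\Lambda\otimes I_k$. By (\ref{2.4}), the block diagonal matrices
$$
R=G(H)^{1/2}(\Lambda^{-1}\otimes I_k),\qquad R'=G(H')^{1/2}(\Lambda^{-1}\otimes I_k)
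$$
satisfy $0\preceq R'\preceq R\preceq I$. Apply Lemma \ref{l42} to $y=(\Lambda\otimes I_k)T^Tz$ and maximize over unit vectors $z$. This gives
\begin{equation}
\nu(H')^2\le\tfrac14\kappa\big(\nu(hI)+3\kappa\big).\label{4.1}
\end{equation}
By Lemma \ref{l21}, $\|T\|_2\le\rho^2$. Hence $\nu(hI)\le\rho^2\eta_1=\kappa^u$, and (a) follows.

Next we bound $\kappa$ from below. Since $He_k=he_k$, we have $G(H)^{1/2}\vect(e_kw^T)=\vect(e_kw^T\Lambda)$. Thus (\ref{2.3}) and $\|Pe_k\|_2\ge1$ yield
\begin{equation}
\kappa\ge\|w^T\Lambda V_{22}^\dag\|_2\qquad\mbox{for all unit vectors }w\in\R^\ell.\label{4.2}
\end{equation}
If $t=n$, then $\Phi=0$ and $\nu(hI)=\|P\|_2\|\Lambda V_{22}^{-1}\|_2\le\rho\kappa$ by (\ref{4.2}). Substituting in (\ref{4.1}) proves (b).

If $t<n$ is forced, then $\eta_1=\dots=\eta_{n-t+1}$. The subspaces ${\rm span}(e_1,\dots,e_{n-t+1})$ and ${\cal R}(V_{22}^T)$ of $\R^\ell$ have dimensions adding up to $\ell+1$, so they share a unit vector $w$. It satisfies $w^T\Lambda=\eta_1w^T$ and $1=\|w^TV_{22}^\dag V_{22}\|_2\le\|w^TV_{22}^\dag\|_2$. By (\ref{4.2}), $\kappa\ge\eta_1$. Hence $\kappa^u\le\rho^2\kappa$, and (c) follows from (a).
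\end{proof}

\subsection{The optimal factor}

To pass from $\frac12\sqrt{\rho+3}$ to $\gamma(\rho)=\frac12\sqrt{\rho+2+\rho^{-1}}$ for several right-hand sides, we need a Kronecker product version of Lemma \ref{l22}. Its constant depends on only one of the two factors. The other factor $J$ may be singular, and need not commute with $\Theta$.

\begin{lemma}\label{l44}
Let $\rho\ge10$. Let $J,\Theta$ be symmetric matrices of one size with $0\preceq J\preceq I$ and $\Theta\succ0$. Let $W,L,L'$ be symmetric $k\times k$ matrices with $I\preceq W\preceq\rho^2I$ and $0\preceq L\preceq L'$. Then
$$
J\otimes W\preceq(I+\Theta\otimes L)^2\quad\Longrightarrow\quad J\otimes W\preceq\gamma(\rho)^2(I+\Theta\otimes L')^2 .
$$
\end{lemma}

\begin{proof}
We shall bound $J\otimes W$ by an increasing affine function of $L$. Put $r=\rho+1$, $\gamma=\gamma(\rho)$,
$$
M=\Theta\otimes L,\qquad M'=\Theta\otimes L',\qquad \Omega=(I-J)\otimes I_k,\qquad R=J\otimes(W-I).
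$$
Then $0\preceq\Omega\preceq I$ and $J\otimes W=I-\Omega+R$, and the assumptions give
\begin{equation}
0\preceq R\preceq M^2+2M+\Omega,\qquad R\preceq(\rho^2-1)(I-\Omega).\label{4.3}
\end{equation}

{\it Step 1.} Define the following functions of $M$:
$$
M_1=r(M+rI)^{-1},\qquad M_2=M(M+rI)^{-1},\qquad M_3=rM\big(M-(\rho-1)I\big)^2(M+rI)^{-2}.
$$
Apply (\ref{2.5}) to $R$ with $I=M_1+M_2$ and weights $\rho+1$, $\rho-1$, and then use (\ref{4.3}). We get
\begin{align*}
R&\preceq\frac{2\rho}rM_1(M^2+2M+\Omega)M_1+2\rho rM_2(I-\Omega)M_2\\
&=rM-M_3+\frac{2\rho}rM_1\Omega M_1-2\rho rM_2\Omega M_2,
\end{align*}
where the equality uses $4\rho(x+1)=(x+r)^2-(x-\rho+1)^2$. Applying (\ref{2.5}) to $\Omega$ with $M_1=I-M_2$ and weights $\rho$, $1$ gives $\frac{2\rho}rM_1\Omega M_1\preceq2\Omega+2\rho M_2\Omega M_2$. Consequently
\begin{equation}
J\otimes W\preceq I+\Omega+rM-\big(2\rho^2M_2\Omega M_2+M_3\big).\label{4.4}
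\end{equation}

{\it Step 2.} Let $\omega=\sqrt{\rho-1}$. Since $\omega+r/\omega=2\rho/\omega$,
$$
M_4:=M^{1/2}-\frac{2\rho}\omega M_2=M^{1/2}\big(M^{1/2}-\omega I\big)\Big(M^{1/2}-\frac r\omega I\Big)(M+rI)^{-1}.
$$
For $x\ge0$ we have $|x-r/\omega|\le r\omega^{-2}(x+\omega)$. Hence $M_4\Omega M_4\preceq M_4^2\preceq r\omega^{-4}M_3$. Apply (\ref{2.5}) to $\Omega$ with $M^{1/2}=(2\rho/\omega)M_2+M_4$ and weights $2\omega^{-2}$, $r\omega^{-4}$. The result is
$$
M^{1/2}\Omega M^{1/2}\preceq c\,\big(2\rho^2M_2\Omega M_2+M_3\big),\qquad c=\frac{3\rho-1}{(\rho-1)^2}.
$$
Together with (\ref{4.4}), this gives
$$
J\otimes W\preceq I+\Omega+rM-c^{-1}M^{1/2}\Omega M^{1/2}=I+\Omega+\Big(\Theta^{1/2}\big(rI-c^{-1}(I-J)\big)\Theta^{1/2}\Big)\otimes L .
$$
The coefficient of $L$ is positive semidefinite because $c^{-1}\le r$. We may therefore replace $L$ by $L'$, and obtain
\begin{equation}
J\otimes W\preceq I+rM'+\Omega-c^{-1}M'^{1/2}\Omega M'^{1/2}.\label{4.5}
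\end{equation}

{\it Step 3.} Let $a=(\rho-1)/r$ and $M_5=I-(M'/a)^{1/2}$. Then $M_5\Omega M_5\preceq M_5^2\preceq(I-M'/a)^2$. Apply (\ref{2.5}) to $\Omega$ with $I=(M'/a)^{1/2}+M_5$ and weights $c/a$, $(\gamma a)^{-2}$. Since $\rho\ge10$, the sum of these weights is
$$
\frac{(3\rho-1)(\rho+1)}{(\rho-1)^3}+\frac{4\rho}{(\rho-1)^2}=1-\frac{\rho(\rho^2-10\rho+5)}{(\rho-1)^3}\le1 .
$$
Thus $\Omega\preceq c^{-1}M'^{1/2}\Omega M'^{1/2}+\gamma^2(M'-aI)^2$, and (\ref{4.5}) yields
$$
J\otimes W\preceq I+rM'+\gamma^2(M'-aI)^2=\gamma^2(I+M')^2 .
$$
The last equality follows from $\gamma^2(1-a^2)=1$ and $2\gamma^2(1+a)=r$.
\end{proof}

\begin{theorem}\label{t45}
The inequality
$$
\kappa_+\le\frac{1+\rho}{2\sqrt\rho}\;\kappa
$$
holds in each of the following cases.

{\rm (a)} The discarded singular values coincide, that is, $\sigma_{k+1}=\sigma_{n+d-p}$. This includes $d=1$ when $t=n$ or $t$ is forced.

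{\rm (b)} $t=n$ and $\rho\ge10$, with $d$ arbitrary.
\end{theorem}

\begin{proof}
(a) All $m_j$ equal $m_1$. Write $f=m_1^{-1/2}$. By (\ref{2.3}), $\nu(S)\le\rho\|Pf(S)^{-1}\|_2$. Since $\|V_{22}^\dag\|_2=\rho$, a suitable $Y$ of rank one shows that equality holds. Hence, with $c=\kappa/\rho$, we have $P^TP\preceq c^2f(H)^2$. Taking square roots and using (\ref{2.4}),
$$
(P^TP)^{1/2}\preceq cf(H)\preceq cf(H').
$$
Lemmas \ref{l21} and \ref{l22} now give $P^TP\preceq\gamma(\rho)^2c^2f(H')^2$, that is, $\nu(H')\le\gamma(\rho)\kappa$.

(b) Here $T=V_{22}^{-T}\otimes P$. With $w_j=V_{22}^{-T}e_j$,
\begin{equation}
\nu(S)^2=\Big\|\sum_{j=1}^dw_jw_j^T\otimes Pm_j(S)P^T\Big\|_2 .\label{4.6}
\end{equation}
For $x\ge0$ and $b_j=h-s_j>0$, formula (\ref{2.2}) reads
$$
m_j(h+x)=\int_{b_j}^\infty\frac{db}{(x+b)^2}+\frac{2s_j}{(x+b_j)^2}.
$$
By taking Riemann sums, $m_j(h+x)$ is a pointwise limit of finite sums $\sum_i c_{ij}(1+\theta_{ij}x)^{-2}$ with $c_{ij},\theta_{ij}>0$. Let $\widehat\nu(S)$ be defined by (\ref{4.6}) with such sums in place of the $m_j$. Only the values at the finitely many eigenvalues of $H$ and $H'$ matter, so it suffices to prove $\widehat\nu(H')\le\gamma(\rho)\widehat\nu(H)$.

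Let $Q$ have the columns $c_{ij}^{1/2}w_j$, and let $\Theta=\diag(\theta_{ij})$ in the same order. Then
$$
\widehat\nu(S)=\big\|(Q\otimes P)\big(I+\Theta\otimes(S-hI)\big)^{-1}\big\|_2 .
$$
Put $J=\widehat\nu(H)^{-2}Q^TQ$, $W=P^TP$, $L=H-hI$ and $L'=H'-hI$. Then $J\otimes W\preceq(I+\Theta\otimes L)^2$. Evaluate this inequality at the vectors $y\otimes e_k$. Since $Le_k=0$ and $e_k^TWe_k\ge1$, we find $J\preceq I$. Lemma \ref{l44} therefore applies, and its conclusion is $\widehat\nu(H')\le\gamma(\rho)\widehat\nu(H)$.
\end{proof}

\section{Extremal examples}

This section proves the lower bounds in Table \ref{tab}. They all come from one family of problems, for which the required quantities are available in closed form.

\begin{theorem}\label{t51}
Let $d\ge1$ and $2\le t\le n$. Consider TLS problems ($p=0$) that satisfy (\ref{2.1}), each with a single correct constraint.

{\rm (a)} For given $\rho\ge1$, the supremum of $\kappa_+/\kappa$ over the problems with $\sigma_{t+1}=\sigma_{n+d}$ is $\gamma(\rho)$.

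{\rm (b)} For given $0\le\tau<1$, the supremum of $\kappa_+/\kappa$ is $(1-\tau^4)^{-1/2}$.

{\rm (c)} For $d\ge2$, $t<n$ and given $\rho\ge1$, the supremum over the problems for which $t$ is forced is at least $\rho/2$.

{\rm (d)} For $t<n$ and given $\rho>1$, the supremum over all problems is infinite.
\end{theorem}

The upper bounds in (a) and (b) are Theorems \ref{t45}(a) and \ref{t41}. The remaining assertions are established in Examples 1--3 below.

Let $\xi=\sqrt{\rho^2-1}$, and let $V$ be the plane rotation of order $n+d$ with columns
$$
v_1=\frac{e_1+\xi e_{n+d}}\rho,\qquad v_i=e_i\quad(1<i<n+d),\qquad v_{n+d}=\frac{e_{n+d}-\xi e_1}\rho .
$$
Take $\widetilde A=\diag(\Sigma_1,\Sigma_2)V^T$ with $\Sigma_1^2=H=\diag(h_1,h,\dots,h)$ of order $k=t$, where $h_1\ge h>s_1$. Then
$$
V_{22}=\big[\,0_{d\times(n-t)}\ \ \diag(I_{d-1},\rho^{-1})\big],\qquad X_t=\xi e_1e_d^T,\qquad W:=P^TP=\diag(\rho^2,I_{t-1}).
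$$
By (\ref{2.3}), $T^TT=\diag(W_1,\dots,W_\ell)$, where
$$
W_j=\xi^2\rho^2e_1e_1^T\quad(j\le n-t),\qquad W_j=W\quad(n-t<j<\ell),\qquad W_\ell=\rho^2W.
$$
For $0<\alpha<1$ impose the correct constraint $\widetilde C_+=(\sqrt{1-\alpha}\,v_1-\sqrt\alpha\,v_2)^T$. In (\ref{3.2}) we may take $Z=[z\ \ e_3\ \cdots\ e_t]$ with $z=\sqrt\alpha\,e_1+\sqrt{1-\alpha}\,e_2$, and then $Z^THZ$ is diagonal. It follows that
\begin{equation}
\kappa^2=\max_{i,j}\,(W_j)_{ii}\,m_j(H_{ii}),\qquad
\kappa_+^2\ge\max_j\,(z^TW_jz)\,m_j\big(\alpha h_1+(1-\alpha)h\big),\label{5.1}
\end{equation}
with equality in the second relation when $t=2$.

\medskip
{\it Example 1.} Take $\Sigma_2=I$, $h_1=1+\delta\rho$, $h=1+\delta$ and $\alpha=1/(1+\rho)$, with $\delta>0$. Then $z^TWz=\rho$ and $\alpha h_1+(1-\alpha)h=1+\delta\mu$, where $\mu=2\rho/(1+\rho)$. Both maxima in (\ref{5.1}) occur at $j=\ell$, so
$$
\kappa^2=\frac{\rho^2(2+\delta\rho)}{\delta^2},\qquad \kappa_+^2\ge\frac{\rho^3(2+\delta\mu)}{\delta^2\mu^2},\qquad
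\frac{\kappa_+}\kappa\ge\gamma(\rho)\sqrt{\frac{2+\delta\mu}{2+\delta\rho}} .
$$
Letting $\delta\to0$ proves (a). In particular, the factor in Theorem \ref{t45} is optimal in both of its cases.

The smallest instance has $n=t=2$ and $d=1$:
$$
[A\ \ b]=\begin{bmatrix}\sqrt{1+\delta\rho}&0&0\\0&\sqrt{1+\delta}&0\\0&0&1\end{bmatrix}
\begin{bmatrix}1/\rho&0&\xi/\rho\\0&1&0\\-\xi/\rho&0&1/\rho\end{bmatrix}.
$$
Its TLS solution is $x=[\xi\ \ 0]^T$, and the constraint is $x_1-\sqrt\rho\,x_2=\xi$. For $\rho=10^4$ and $\delta=10^{-6}$, imposing this true relation multiplies the condition number by about $49.9$, while $\gamma(\rho)=50.005$.

\medskip
{\it Example 2.} Take $\Sigma_2=\tau I$, $h=1$ and $h_1>2$. With $s=\tau^2$, all $m_j$ equal $m(\lambda)=(\lambda+s)/(\lambda-s)^2$. Choose $\rho^2=m(1)/m(h_1)$ and $\alpha=(1-s)/(h_1-1)$. Then $\kappa^2=\rho^2m(1)$, and as $h_1\to\infty$,
$$
\frac{\kappa_+^2}{\kappa^2}\ge m(2-s)\Big(\frac\alpha{m(h_1)}+\frac{1-\alpha}{m(1)}\Big)
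\longrightarrow\frac1{2(1-s)^2}\Big(1-s+\frac{(1-s)^2}{1+s}\Big)=\frac1{1-\tau^4}.
$$
This proves (b).

\medskip
{\it Example 3.} Let $t<n$, $\rho>1$ and $\omega>2$. Take $\Sigma_2=\diag(I_{n-t},\theta I_{d-1},0)$ with $\theta\in\{0,1\}$, and let $h_1=1+\delta\omega$, $h=1+\delta$ and $\alpha=1/(\omega-1)$. Then $\alpha h_1+(1-\alpha)h=1+2\delta$, and the term $j=1$ in (\ref{5.1}) gives
\begin{equation}
\frac{\delta^2\kappa_+^2}2\ge\frac{\xi^2\rho^2}{4(\omega-1)}.\label{5.2}
\end{equation}
For fixed $x>0$, as $\delta\to0$, the quantity $\frac12\delta^2m_j(1+\delta x)$ tends to $x^{-2}$ if $s_j=1$ and to $0$ if $s_j=0$.

For $\theta=0$ we obtain $\frac12\delta^2\kappa^2\to\xi^2\rho^2/\omega^2$. By (\ref{5.2}),
$$
\liminf_{\delta\to0}\frac{\kappa_+^2}{\kappa^2}\ge\frac{\omega^2}{4(\omega-1)}>\frac{\omega+1}4 .
$$
Since $\omega$ is arbitrary, (d) follows.

For $\theta=1$ and $d\ge2$ we have $\sigma_{t+1}=\dots=\sigma_{n+1}=1$, so $t$ is forced. Let $\rho\ge2$ and $\omega=\xi\rho$. Then $\frac12\delta^2\kappa^2\to\max\{\xi^2\rho^2/\omega^2,\rho^2/\omega^2,1\}=1$. Hence the last display holds again, and $\omega+1\ge\xi^2+1=\rho^2$. This proves (c) for $\rho\ge2$. For $\rho<2$ it follows from (a), because $\gamma(\rho)\ge1$. The proof of Theorem \ref{t51} is complete.\qed

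\section{Conclusion}

We have compared the normwise condition numbers of a multidimensional TLS or TLSE problem before and after a correct, unperturbed equality constraint is added. In contrast with least squares, the condition number can grow. A large loss requires a small relative singular value gap, the optimal bound being $(1-\tau^4)^{-1/2}$.

If the gap is unrestricted, the worst loss depends on the kind of solution. As $\|X_t\|_2\to\infty$, it is asymptotic to $\frac12\|X_t\|_2^{1/2}$ for the unique solution of a generic problem, and to $\frac12\|X_t\|_2$ at a forced level with $d\ge2$. For general truncated solutions it is unbounded even when $\|X_t\|_2>0$ is fixed. The upper bounds also apply when the constraint is appended to the data with a finite weight.

For $t=n$ the worst loss equals $(1+\rho)/(2\sqrt\rho)$ when $d=1$ or $\rho\ge10$. The restriction on $\rho$ enters only in Step 3 of the proof of Lemma \ref{l44}, and we do not know whether it can be removed from Theorem \ref{t45}(b). In the remaining range, Theorem \ref{t43}(b) exceeds the lower bound by the factor $\sqrt{\rho(\rho+3)}/(\rho+1)\le\sqrt{9/8}$.

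\end{document}
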